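# The Critical Dwell Time for Quickest Change Detection with Recurring Confusing Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitored system switches among finitely many benign distributions at unknown times, at least $L$ samples apart. We must detect a *bad change* while ignoring all of these *confusing changes*, with mean time to false alarm at least $\gamma$. We determine how large $L$ must be for the confusing changes to add only a bounded amount to the minimax delay. If one benign distribution is strictly nearest to the bad one, then either every $L$ suffices or the critical $L$ is of order $\log\log\gamma$. In the latter case we locate it to within a bounded number of samples, find the exact order of the extra delay, and attain that order with a recursive procedure. If two benign distributions tie for nearest, the critical $L$ jumps to $\exp\{\Theta(\sqrt{\log\gamma\,\log\log\gamma})\}$, and we identify the constant in the exponent. For two equidistant benign distributions we also compute the asymptotic extra delay below this threshold. The results hold under both Lorden's and Pollak's criteria.

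## I. Introduction

Quickest change detection (QCD) seeks an alarm soon after the law of a data stream changes, subject to a mean time $\gamma$ to false alarm. When both laws are known, the optimal delay is $\log\gamma$ divided by a Kullback–Leibler (KL) divergence, up to a bounded term. The Cumulative Sum (CuSum) procedure attains it [2]–[5].

Chen, Zuo, Veeravalli and Towsley [1] posed the problem of detecting a bad change while ignoring a confusing one. Their model contains a single change. Several of their motivating examples, such as daily traffic cycles and wireless interference, occur repeatedly. Repetition creates a new difficulty, because alternating benign distributions can imitate the bad distribution better than any one of them can.

We let confusing changes recur without limit, subject only to a minimum *dwell time* $L$. Let $I$ be the smallest KL divergence from the bad distribution to a benign one, and put $n=(\log\gamma)/I$. Up to a constant, $n$ is the worst-case optimal delay when the benign distribution is known and never changes. We call the excess of the minimax delay over $n$ the *price of confusion*. Every finite model satisfying a moment condition falls into one of three scenarios.

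| Scenario | Critical dwell time for a bounded price |
|---|---|
| Harmless | $1$ |
| Unbalanced | $a^{-1}\big(\log n-\frac{\log\log n}{2(1-s)}\big)+O(1)$ |
| Balanced | $\exp\{(\sigma+o(1))\sqrt{n\log n}\}$ |

The constants $a,s,\sigma$ are explicit. In the unbalanced scenario, on the order of $n/\log n$ confusing changes per detection window can be ignored at bounded cost. In the balanced scenario, even one per $n^{100}$ samples costs order $\sqrt n$.

The closest earlier results are of first order. The delay bound in [1] is a sum of two CuSum delays and can be as large as $2n$. Lau and Tay [6] allow one nuisance change, which may also alter the bad distribution. They prove first-order optimality of a window-limited test under conditions that exclude the balanced case. Mei [7] and Ram and Ramdas [8] treat an unknown pre-change law that stays fixed. Robust QCD [9]–[11] uses least favorable distributions. Our harmless scenario belongs to that theory, and we claim no novelty for it. Fuh [12] treats hidden Markov switching with a known, fixed transition law. These results do not describe how the delay depends on the dwell time. Ties are known to matter elsewhere: they produce square-root terms in multihypothesis testing [13] and a distinct singularity in products of random matrices [14].

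Section II formulates the problem. Section III defines the scenarios and states the main theorem. Section IV introduces two procedures, `D-CuSum` and `T-CuSum`. Section V gives a universal lower bound and matching guarantees for both procedures. Section VI evaluates the results for Gaussian data, and Section VII concludes. Proofs are in the appendices.

## II. Problem Formulation & Preliminary

Let $f_0,\dots,f_K$ be the benign densities and $f_B$ the bad density. Under $\mathbb P_B$ the observations $X_1,X_2,\dots$ are i.i.d. with density $f_B$. They generate the filtration $(\mathcal F_t)$. The densities are known and distinct, have a common support, and satisfy
$$\mathbb E_B\big[(f_i(X_1)/f_j(X_1))^2\big]<\infty,\qquad i,j\in\{0,\dots,K,B\}.$$

A *schedule* is a deterministic sequence $\theta=(\theta_t)_{t\ge0}$ of labels in $\{0,\dots,K\}$ with $\theta_0=0$. It *switches* at $t$ if $\theta_t\ne\theta_{t-1}$. Let $\Theta_L$ be the set of schedules whose switch times are at least $L$ apart. The first switch may occur at any time. Under $\mathbb P_\theta$ the observations are independent and $X_t\sim f_{\theta_t}$. Under $\mathbb P_{\theta,\nu}$ this density is replaced by $f_B$ for all $t\ge\nu$.

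**False Alarm Measure.** We consider stopping times in
$$\mathcal C_{\gamma,L}=\{T:\ \mathbb E_\theta T\ge\gamma\text{ for all }\theta\in\Theta_L\},\qquad\gamma\ge2.$$

**Delay Measure.** The criteria of Lorden [3] and Pollak [5] are
$$\mathrm{WADD}(T)=\sup_{\theta\in\Theta_L,\ \nu\ge1}\operatorname{ess\,sup}\mathbb E_{\theta,\nu}[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],$$
$$\mathrm{CADD}(T)=\sup_{\theta\in\Theta_L,\ \nu\ge1}\mathbb E_{\theta,\nu}[T-\nu+1\mid T\ge\nu]\le\mathrm{WADD}(T).$$
As in [6], the bad change may follow a confusing change. In [1] it always starts from $f_0$. Our upper bounds therefore apply to the formulation of [1], whereas our lower bounds concern the criteria above.

**Optimization Problem.** Put $I_j=D_{KL}(f_B\|f_j)$, $I=\min_jI_j$ and $n=(\log\gamma)/I$. The price of confusion is
$$\Delta(\gamma,L)=\inf_{T\in\mathcal C_{\gamma,L}}\mathrm{WADD}(T)-n.$$
It is nonincreasing in $L$. We prove lower bounds for CADD and upper bounds for WADD, so every statement about $\Delta$ also holds under Pollak's criterion.

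**Methodology.** We compare $f_B$ with whole sequences of benign labels. Let
$$\ell_t^j=\log\frac{f_B(X_t)}{f_j(X_t)},\qquad\Sigma_t^j=\sum_{u\le t}\ell^j_u,\qquad\zeta_t=\max_j|\ell_t^j|.$$
For a word $w=(w_1,\dots,w_t)$ of labels, put $\ell(w)=\sum_{u\le t}\ell_u^{w_u}$. We use the following notation.

- $\mathcal W_t(L)$ is the set of words of length $t$ whose switches are at least $L$ apart.
- $\mathcal W_t^i(L)$ is the set of words for which $(i,w_1,\dots,w_t)$ has this property.
- $N_i(w)$ is the number of switches in $(i,w_1,\dots,w_t)$.

Positive constants $c,C,L_0$ may change between lines. They depend only on the densities, and on the parameter $\eta$ where it appears.

## III. Characterization of Challenging Scenarios

Let $J=\{j:I_j=I\}$ be the set of nearest labels. Suppose first that $J=\{\star\}$. For $j\ne\star$, define
$$S^j_t=\Sigma_t^\star-\Sigma_t^j,\qquad\psi_j(s)=\log\mathbb E_B\big[(f_j/f_\star)^s\big].$$
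The function $\psi_j$ is strictly convex, with $\psi_j(0)=0$ and $\psi_j'(0)<0$. Call $j$ *harmful* if $\psi_j(1)>0$, and let $\mathcal H$ be the set of harmful labels. For $j\in\mathcal H$, set
$$a_j=\max_{0<s<1}\frac{-\psi_j(s)}{1-s}>0.$$
The maximizer $s_j$ is the unique zero in $(0,1)$ of the increasing function $\psi_j(s)+(1-s)\psi_j'(s)$. Hence $\psi_j'(s_j)=a_j$. Define
$$\delta_{j,L}=L^{-\frac1{2(1-s_j)}}e^{-a_jL},\qquad\delta_L=\max_{j\in\mathcal H}\delta_{j,L}.$$

The three scenarios are as follows.

1. **Harmless:** $|J|=1$ and $\mathcal H=\emptyset$. We then set $\delta_L=0$.
2. **Unbalanced:** $|J|=1$ and $\mathcal H\ne\emptyset$.
3. **Balanced:** $|J|\ge2$. We then set $\sigma_{ij}^2=\operatorname{Var}_B(\ell_1^i-\ell_1^j)$ and $\sigma=\max_{i,j\in J}\sigma_{ij}$.

For a standard Brownian motion $W$, define
$$\Gamma(u)=\mathbb E\sup\sum_k(-1)^{k-1}(W_u-W_{t_k}).\tag{1}$$
The supremum is over finite, possibly empty, sequences in $[0,u]$ with $t_{k+1}-t_k\ge1$. Lemma 3 shows that $\Gamma(u)=\sqrt{2u/\pi}$ for $u\le1$, and that $\Gamma(u)/u$ tends to a constant $\kappa\in(0,\infty)$ as $u\to\infty$.

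**Theorem 1 (Price of Confusion).**

**(a)** *In the harmless scenario, $|\Delta(\gamma,L)|\le C$ for all $\gamma$ and $L$.*

**(b)** *In the unbalanced scenario, for all $\gamma$ and all $L\ge L_0$,*
$$c\,n\delta_L-C\le\Delta(\gamma,L)\le C\,n\delta_L+C.$$
*Consequently, for $L=L(\gamma)$ and $\gamma\to\infty$, the price is bounded if and only if*
$$L\ge\max_{j\in\mathcal H}\frac1{a_j}\Big(\log n-\frac{\log\log n}{2(1-s_j)}\Big)-O(1).$$

**(c)** *In the balanced scenario, as $\gamma\to\infty$,*
$$\liminf\frac{\log L}{\sigma\sqrt{n\log n}}>1\ \Rightarrow\ \Delta=O(1),\qquad\limsup\frac{\log L}{\sigma\sqrt{n\log n}}<1\ \Rightarrow\ \Delta\to\infty.$$

**(d)** *In the balanced scenario with $K=1$, as $\gamma,L\to\infty$,*
$$\Delta=\begin{cases}(1+o(1))\,\dfrac\sigma I\sqrt L\;\Gamma(n/L),&\log L=o(\sqrt n),\\[2mm](1+o(1))\,\dfrac\sigma I\sqrt n\;\mathbb E(|W_1|-\alpha)^+,&\log L\sim\alpha\sigma\sqrt n,\quad\alpha>0,\\[2mm]n^{(1-\beta^2)/2+o(1)},&\log L\sim\beta\sigma\sqrt{n\log n},\quad0<\beta<1.\end{cases}$$

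Thus the balanced price falls like $\kappa\sigma n/(I\sqrt L)$ while $L\ll n$. It then stays at $(\sigma/I)\sqrt{2n/\pi}$ over the whole range $n\le L\le e^{o(\sqrt n)}$.

The rate $\delta_{j,L}$ has a simple informal explanation. Suppose that bursts of $f_j$ of length $L$ are inserted into $f_\star$ at rate $\epsilon$. As an explanation of bad data, this benign model loses about $\epsilon$ in log-likelihood per sample. It gains whenever a window has $S_L^j\ge\log(1/\epsilon)$. The two effects balance when $\mathbb P_B(S_L^j\ge\log(1/\epsilon))\asymp\epsilon$, which gives $\epsilon\asymp\delta_{j,L}$.

## IV. Dwell CuSum and Tracking CuSum Procedures

The Dwell CuSum (`D-CuSum`) procedure is for $|J|=1$. It finds the best benign explanation of the data, but charges for each complete burst in that explanation. The charges are
$$x_\star=0,\qquad x_j=\log(1/\delta_{j,L})-C_0\quad(j\in\mathcal H),$$
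where $C_0$ is fixed in Appendix C. They are nonnegative for $L\ge L_0$.

A *segmentation* of $\{1,\dots,t\}$ is a partition into consecutive intervals labelled from $\mathcal H\cup\{\star\}$. Adjacent labels may agree. Intervals other than the first and last are *inner*, and must have length at least $L$. The cost of a segmentation with label word $w$ is $\ell(w)$ plus the charges of its inner intervals. Let $G_t$ be the least cost, with $G_0=0$.

Dynamic programming, as in penalized segmentation [17], [18], gives
$$\begin{aligned}G_t&=\min_j\{\Sigma_t^j+U^j_{t-1}\},\\A_t&=\min_j\{\Sigma^j_t+\min(0,\ x_j+U^j_{t-L})\},\\U_t^j&=\min\{U^j_{t-1},\ A_t-\Sigma^j_t\}.\end{aligned}\tag{2}$$
Here $j\in\mathcal H\cup\{\star\}$, $U_0^j=0$, and $U_t^j=\infty$ for $t<0$. The quantity $A_t$ is the least cost when the last interval, unless it is also the first, is treated as inner. Each sample takes $O(K)$ operations, and the memory is $O(KL)$.

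> **Algorithm 1 (`D-CuSum`).** Set $b=\log(2\gamma)$, and let $z>0$ be the constant fixed in Appendix D.
> 1. Begin a cycle. Update $G_t$ by (2), using only this cycle's observations, until $G_t\notin(-z,b)$.
> 2. If $G_t\ge b$, raise the alarm. Otherwise return to step 1.

In the balanced scenario, knowledge of the current benign label affects the leading term of the price. The Tracking CuSum (`T-CuSum`) procedure estimates that label and charges for departures from it. It is window-limited, like the tests in [6], [16].

Fix $\eta\in(0,1/2)$. Put $m=\lceil(1+\eta)n\rceil$ and
$$(r,h,\bar h)=\begin{cases}(0,0,0),&L\le n^{4/5},\\\big(\lceil n^{3/4}\rceil,\ \log^+\frac L{4n},\ n^{2/3}\big),&L>n^{4/5}.\end{cases}$$
For a label $i$, define
$$G_t^i=\min\Big\{\min_{w\in\mathcal W_t^i(L-r)}[\ell(w)+hN_i(w)],\ \ \min_{w\in\mathcal W_t(L)}[\ell(w)+\bar h]\Big\}.\tag{3}$$
The second minimum protects against an incorrect label estimate.

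> **Algorithm 2 (`T-CuSum`).** Set $b=\log(18\gamma)$.
> 1. At each time $k$, let $\hat\theta_k$ be the maximum likelihood label for $X_{k-r},\dots,X_{k-1}$. Use $\hat\theta_k=0$ if $r=0$ or $k\le r$.
> 2. Start test $k$. It computes (3) with $i=\hat\theta_k$ from $X_k,\dots,X_{k+t-1}$, for $1\le t\le m$.
> 3. Raise the alarm as soon as any test reaches $b$.

We write $T_{\mathtt D}$ and $T_{\mathtt T}$ for the two alarm times.

## V. Theoretical Guarantees

For distinct $i,j\in J$, let
$$\Pi^{ij}_t(L,h)=\max_{w\in\mathcal W_t^i(L)\cap\{i,j\}^t}[\Sigma^i_t-\ell(w)-hN_i(w)],\qquad F_{ij}(t,L,h)=\mathbb E_B\Pi_t^{ij}(L,h).$$

**Theorem 2 (Universal Detection Delay Lower Bound).** *Let $T\in\mathcal C_{\gamma,L}$.*

**(a)** *In every scenario, $\mathrm{CADD}(T)\ge n-C$.*

**(b)** *In the unbalanced scenario, $\mathrm{CADD}(T)\ge n+cn\delta_L-C$ for $L\ge L_0$.*

**(c)** *Fix distinct $i,j\in J$ and $\eta\in(0,1/2)$. Put $m'=\lfloor(1-\eta)n\rfloor$ and $h'=\log(L\log L)$. If $\gamma,L\to\infty$ with $L\le\sqrt\gamma$, then, uniformly in $T$,*
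$$I(\mathrm{CADD}(T)-n)\ge(1-o(1))\min\{F_{ij}(m',L,h'),F_{ji}(m',L,h')\}-2n/L-C.$$

Appendix B contains the proof. We randomize the schedule, and weight each change point by its survival probability as in [15]. An information inequality then loses only a constant, uniformly over the randomization.

We next turn to `D-CuSum`. In the harmless scenario, the following two theorems hold for every $L\ge1$.

**Theorem 3 (`D-CuSum` False Alarm Lower Bound).** *If $|J|=1$ and $L\ge L_0$, then $T_{\mathtt D}\in\mathcal C_{\gamma,L}$. Moreover, $\mathbb P_\theta(T_{\mathtt D}\le t)\le t/\gamma$ for all $t$ and all $\theta\in\Theta_L$.*

The proof is in Appendix C. After a change of measure, each completed true burst contributes a factor of mean at most $1/2$, despite its charge. The second assertion is the fixed-horizon guarantee advocated in [22].

**Theorem 4 (`D-CuSum` Detection Delay Upper Bound).** *If $|J|=1$ and $L\ge L_0$, then $\mathrm{WADD}(T_{\mathtt D})\le n+Cn\delta_L+C$.*

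The proof is in Appendix D. Inner intervals reduce the drift by $O(\delta_L)$. The two uncharged intervals cost only a constant.

Finally, we analyze `T-CuSum`.

**Theorem 5 (`T-CuSum` False Alarm Lower Bound).** *For all large $\gamma$ and all $L\le\sqrt\gamma$, we have $T_{\mathtt T}\in\mathcal C_{\gamma,L}$.*

The proof is in Appendix E. The error bound for a test started near a switch is inflated by $e^h$, but only a fraction $O(e^{-h})$ of the tests start there.

**Theorem 6 (`T-CuSum` Detection Delay Upper Bound).** *Consider the balanced scenario, with $\gamma,L\to\infty$ and $L\le\sqrt\gamma$.*

**(a)** *If $K=1$, then*
$$I(\mathrm{WADD}(T_{\mathtt T})-n)\le(1+o(1))\max_{i\ne j}F_{ij}(m,L-r,h)+O(\log^2n).$$

**(b)** *For any $K$, if $\log L\sim\beta\sigma\sqrt{n\log n}$ with $\beta>\sqrt{1+\eta}$, then $\mathrm{WADD}(T_{\mathtt T})\le n+O(1)$.*

The proof is in Appendix F. It uses the fact that the evidence lost by switching among nearest labels is a submartingale. Appendix G deduces Theorem 1.

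## VI. Gaussian Examples

Take $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$ and $f_B=\mathcal N(\mu,1)$. By symmetry it suffices to consider $\mu\le1/2$.

For $\mu<1/2$ we have $\star=0$ and $\psi_1(s)=s(\mu-\tfrac12)+s^2/2$. The model is harmless if $\mu<0$. It is unbalanced if $0<\mu<1/2$, with
$$s_1=1-\sqrt{2\mu},\qquad a_1=\tfrac12(1-\sqrt{2\mu})^2.$$
For example, $\mu=1/8$ gives $\delta_L=L^{-1}e^{-L/8}$ and critical dwell time $8(\log n-\log\log n)+O(1)$.

The value $\mu=1/2$ is the difficult instance simulated in [1]. It is balanced, with $I=1/8$, $\sigma=1$ and $n=8\log\gamma$. Throughout the range $n\le L\le e^{o(\sqrt n)}$, its minimax delay is
$$8\log\gamma+\Big(\frac{32}{\sqrt\pi}+o(1)\Big)\sqrt{\log\gamma}.$$
In this family, Scenario 3 of [1] is $0<\mu<1$. That is exactly the set on which recurring confusion can have an unbounded price.

## VII. Conclusion and Discussion

We have found the critical dwell time for recurring confusing changes. With a unique nearest benign distribution, a dwell time of order $\log\log\gamma$ suffices for a recursive procedure to match the classical delay up to a constant. With a tie, no dwell time polynomial in $\log\gamma$ suffices for any procedure.

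Some refinements remain open. The constants $c,C$ in Theorem 1(b) are not matched, we have no closed form for $\kappa$, and the profile in Theorem 1(d) is proved only for two benign distributions. It would also be useful to attain that profile recursively.

## Appendix A: Preliminary Lemmas

All probabilities in this appendix are under $\mathbb P_B$. A block of length $l\le L$ contains at most one internal switch. Therefore
$$|\mathcal W_t(L)|\le\big((K+1)^2l\big)^{\lceil t/l\rceil},\qquad l\le L.\tag{4}$$

**Lemma 1.**

(i) *There is $\rho<1$ such that $\sum_{w\in\mathcal W_t(L)}\mathbb Ee^{-\ell(w)/2}\le C\rho^t$ for all $t$ and all $L\ge L_0$.*

(ii) *Fix $\eta>0$. For large $L$ and $m$, with probability at least $1-e^{-cm}$, we have $|\ell(w)-\mathbb E\ell(w)|\le\eta m$ for all $t\le m$ and all $w\in\mathcal W_t(L)$.*

*Proof.* Each summand in (i) is at most $(\max_j\int\sqrt{f_jf_B})^t$, and this maximum is less than one. In (ii), Chernoff's bound gives failure probability at most $2e^{-c'm}$ for each word. In both cases, sum over words using (4) with a sufficiently large fixed $l$. ∎

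The next estimates are of the type in [19], [20]. We include a proof that covers lattice and nonlattice laws alike.

**Lemma 2.** *Fix $j\in\mathcal H$, and omit $j$ from $S^j,\psi_j,s_j,a_j$.*

(i) *For all $t\ge0$ and $y\in\mathbb R$, $\ \mathbb P(S_t\ge y)\le C(t+1)^{-1/2}e^{t\psi(s)-sy}$.*

(ii) *For large $L$ and $|y-aL|\le\sqrt L$,*
$$\mathbb P\Big(\max_{0\le u<L}(S_{u+L}-S_u)\ge y\Big)\ge cL\,\delta_{j,L}^{1-s}e^{-sy}.$$

*Proof.* Tilt each increment by $e^{sS_1-\psi(s)}$. Under the tilted law $\tilde{\mathbb P}$, increments have mean $a$, positive variance and finite third moment. Also,
$$\mathbb P(S_t\ge y)=e^{t\psi(s)-sy}\,\tilde{\mathbb E}[e^{-s(S_t-y)};S_t\ge y].$$
By the Berry–Esseen theorem, $S_t$ lies in any given unit interval with $\tilde{\mathbb P}$-probability at most $C(t+1)^{-1/2}$. Summing over unit intervals proves (i).

For a sufficiently large constant $v$, the same theorem gives $\tilde{\mathbb P}(S_L\in[y,y+v])\ge cL^{-1/2}$ in the range of (ii). Put
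$$p_0=L^{-1/2}e^{L\psi(s)-sy}=\delta_{j,L}^{1-s}e^{-sy}.$$
The number $N$ of windows whose sum reaches $y$ then satisfies $\mathbb EN\ge cLp_0$.

Consider two windows at distance $0\le d<L$. If both sums reach $y$, so does their average. That average is distributed as $S_{L-d}+\frac12S'_{2d}$, where $S'$ is an independent copy of $S$. Conditioning on $S'$ and using (i) bounds the probability by
$$C(L-d+1)^{-1/2}e^{(L-d)\psi(s)+2d\psi(s/2)-sy}\le Cp_0\sqrt{d+1}\,e^{-d[\psi(s)-2\psi(s/2)]}.$$
The bracket is positive by strict convexity. Thus $\mathbb EN^2\le CLp_0$, and $\mathbb P(N>0)\ge(\mathbb EN)^2/\mathbb EN^2\ge cLp_0$. ∎

Integrating (i) in $y$, and using $0<s<1$ and $\psi(s)<0$, gives for every real $x$
$$\sup_{t\ge L}\mathbb E\min\{e^{S_t},e^x\}\le C(\delta_{j,L}e^x)^{1-s},\qquad\sum_{t\ge L}\mathbb E(S_t-x)^+\le C\delta_{j,L}^{1-s}e^{-sx}.\tag{5}$$

**Lemma 3.** *The function $\Gamma$ is continuous and nondecreasing. It equals $\sqrt{2u/\pi}$ for $u\le1$, and $\Gamma(u)/u\to\kappa\in(0,\infty)$ as $u\to\infty$. For distinct $i,j\in J$ and $m,L\to\infty$, the following hold.*

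(i) *$F_{ij}(m,L,0)\sim\sigma_{ij}\sqrt L\,\Gamma(m/L)$. If $m/L\to\infty$, this remains true when $\mathcal W^i_m$ is replaced by $\mathcal W_m$ in the definition of $F_{ij}$.*

(ii) *If $L\ge m$ and $h/(\sigma_{ij}\sqrt m)\to\alpha\ge0$, then $F_{ij}(m,L,h)\sim\sigma_{ij}\sqrt m\,\mathbb E(|W_1|-\alpha)^+$.*

(iii) *If $L\ge m$ and $h/(\sigma_{ij}\sqrt{m\log m})\to\beta>0$, then $F_{ij}(m,L,h)=m^{(1-\beta^2)/2+o(1)}$.*

*Proof.* Let $S=\Sigma^i-\Sigma^j$, a centered random walk. If $L\ge m$, at most one switch is allowed. Time reversal then gives
$$F_{ij}(m,L,h)=\mathbb E\Big(\max_{0\le t\le m}S_t-h\Big)^+.$$
Part (ii) follows from Donsker's theorem and the reflection principle. Doob's $L^2$ inequality supplies uniform integrability.

For (iii), the exponential maximal inequality bounds this expectation by $\lambda^{-1}e^{-\lambda h}\mathbb Ee^{\lambda S_m}$. Taking $\lambda=h/(\sigma_{ij}^2m)$ gives the upper bound. The expectation is also at least $\sqrt m\,\mathbb P(S_m\ge h+\sqrt m)$. The lower bound now follows from Cramér's moderate deviation theorem: $\log\mathbb P(S_m\ge y)\sim-y^2/(2\sigma_{ij}^2m)$ when $\sqrt m\ll y\ll m$.

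The supremum in (1) is $2(u+1)$-Lipschitz in the path for the uniform norm. On continuous paths it is continuous in $u$. Hence $\Gamma$ is continuous. Keeping the times $t_k$ fixed while increasing $u$ adds an increment of conditional mean zero, so $\Gamma$ is nondecreasing. For $u\le1$ the supremum is $\max_{t\le u}(W_u-W_t)$, whose mean is $\sqrt{2u/\pi}$.

For (i), pass to a subsequence on which $m/L\to u\in[0,\infty]$. If $u<1$, use (ii). If $1\le u<\infty$, note that $\Pi_m^{ij}(L,0)$ is the supremum in (1) for the path $v\mapsto S_{\lfloor Lv\rfloor}$ on $[0,m/L]$. Donsker's theorem and uniform integrability apply again.

Now suppose $u=\infty$. Write $F(t)=F_{ij}(t,L,0)$, and let $\bar F(t)$ be the version with $\mathcal W_t$. Both are nondecreasing. Cutting a word in two shows that $\bar F$ is subadditive. Moreover,
$$F(t)\le\bar F(t)\le F(t+L),\qquad\bar F(t)+\bar F(t')\le\bar F(t+t'+2L).$$
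For the second inequality, prefix an optimal word with $L$ copies of its first letter. For the third, join two optimal words by $L$ copies of the earlier word's last letter, followed by $L$ copies of the later word's first letter. The inserted letters are independent of the observations at their positions, so they add mean zero.

For each integer $k\ge1$, it follows that
$$\Big\lfloor\frac m{(k+2)L}\Big\rfloor F(kL)\le F(m)\le\bar F(m)\le\Big\lceil\frac m{kL}\Big\rceil F((k+1)L).$$
Every limit point of $\sqrt LF(m)/(\sigma_{ij}m)$ or of $\sqrt L\bar F(m)/(\sigma_{ij}m)$ therefore lies in $[\Gamma(k)/(k+2),\ \Gamma(k+1)/k]$ for every $k$. Letting $k\to\infty$ shows that $\Gamma(k)/k$ converges to a positive finite $\kappa$, and that all these limit points equal $\kappa$. Monotonicity gives $\Gamma(u)\sim\kappa u$. ∎

## Appendix B: Proof of Theorem 2

By monotonicity in $L$, we may assume $L\ge L_0$. Given a prior on $\Theta_L$, let $\mathbb Q$ and $\mathbb Q_k$ be the corresponding mixtures of $\mathbb P_\theta$ and $\mathbb P_{\theta,k}$. Truncating $T$ does not increase CADD. We may thus assume that $T$ is bounded and $\mathbb E_{\mathbb Q}T\ge\gamma/2$.

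Define a joint law of the change point, schedule and data by
$$\bar{\mathbb P}(\nu=k,\ \cdot\,)=\frac{\mathbb Q_k(\{T\ge k\}\cap\,\cdot\,)}{\mathbb E_{\mathbb Q}T}.$$
With $\tau=T-\nu+1$, we have $\bar{\mathbb E}\tau\le\mathrm{CADD}(T)$. Let $q_t$ be the $\mathbb Q$-conditional density of $X_t$ given $\mathcal F_{t-1}$, and put
$$\Lambda_{k,t}=\prod_{u=k}^t\frac{f_B(X_u)}{q_u(X_u)}.$$

**Lemma 4.** *We have $\bar{\mathbb E}\log\Lambda_{\nu,T}\ge\log\gamma-C$, where $C$ does not depend on the prior, $L$ or $T$.*

*Proof.* Given $\mathcal F_{k-1}$, the variable $1/\Lambda_{k,k+t-1}$ is a convex combination of the variables $e^{-\ell(w)}$, $w\in\mathcal W_t(L)$, computed from $X_k,\dots,X_{k+t-1}$. Subadditivity of the square root and Lemma 1(i) give
$$\mathbb E_{\mathbb Q}[\Lambda_{k,k+t-1}^{1/2}\mid\mathcal F_{k-1}]=\mathbb E_{\mathbb Q_k}[\Lambda_{k,k+t-1}^{-1/2}\mid\mathcal F_{k-1}]\le C\rho^t.\tag{6}$$

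Put $R=\sum_{k\le T}\Lambda_{k,T}$. On $\mathcal F_T$, the density of $\bar{\mathbb P}$ with respect to $\mathbb Q$ is $R/\mathbb E_{\mathbb Q}T$. Nonnegativity of relative entropy gives $\bar{\mathbb E}\log R\ge\log(\gamma/2)$. Next,
$$\sqrt{R/\Lambda_{\nu,T}}\le1+\sum_{k<\nu}\Lambda_{k,\nu-1}^{1/2}+\sum_{t\ge\nu}\Lambda_{\nu,t}^{-1/2}.$$
The last sum has $\bar{\mathbb P}$-mean at most $C$ by (6). The first sum has mean
$$\frac1{\mathbb E_{\mathbb Q}T}\sum_{k<k'}\mathbb E_{\mathbb Q}[\Lambda_{k,k'-1}^{1/2};T\ge k']\le\frac1{\mathbb E_{\mathbb Q}T}\sum_k\mathbb Q(T\ge k)\sum_{t\ge1}C\rho^t\le C.$$
Here we replaced $\{T\ge k'\}$ by the larger event $\{T\ge k\}\in\mathcal F_{k-1}$. Jensen's inequality now gives $\bar{\mathbb E}\log(R/\Lambda_{\nu,T})\le C$. ∎

**Proof of (a).** Use the schedule that equals a fixed element of $J$ from time 1 onward. Wald's identity gives $\bar{\mathbb E}\log\Lambda_{\nu,T}=I\bar{\mathbb E}\tau$, and Lemma 4 applies.

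**Proof of (b).** Choose $j\in\mathcal H$ with $\delta_{j,L}=\delta_L$. Put $\epsilon=\epsilon_0\delta_L$ for a small constant $\epsilon_0$. Divide time into blocks of length $3L$, and choose their labels independently:

- With probability $1-L\epsilon$, all labels in the block are $\star$.
- For each $u\in\{L,\dots,2L-1\}$, with probability $\epsilon$, positions $u+1,\dots,u+L$ have label $j$ and the others have label $\star$.

All resulting schedules belong to $\Theta_L$.

Let $Z(t)$ be the likelihood ratio of the first $t$ observations in a block, under $\mathbb Q$ against i.i.d. $f_\star$. For large $L$, we have $Z(t)\ge1-L\epsilon\ge e^{-2L\epsilon}$. Let $\mathcal D$ be the event that $S^j$ increases by at least $\log(1/\epsilon)$ over one of the $L$ possible burst windows. On $\mathcal D$ we have $Z(3L)\ge2(1-L\epsilon)$. Hence
$$\log Z(3L)\ge\xi:=\mathbf 1_{\mathcal D}\log2-2L\epsilon,\qquad\log Z(t)\ge\xi-1\quad\text{for all }t.$$
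Since $\log(1/\epsilon)=a_jL+O(\log L)$, Lemma 2(ii) gives
$$\mathbb E_B\xi\ge(c\epsilon_0^{s_j}-2\epsilon_0)L\delta_L.$$
As $s_j<1$, we can fix $\epsilon_0$ so that $\mathbb E_B\xi\ge c'L\delta_L$ for all large $L$.

The difference $\sum_{t=\nu}^T\ell_t^\star-\log\Lambda_{\nu,T}$ is a sum of contributions from the blocks meeting $[\nu,T]$.

First consider the blocks after the one containing $\nu$. At least $\tau/(3L)-1$ of them begin by time $T$, and whether a block begins by time $T$ is determined by earlier observations. Only the last can be incomplete. By Wald's identity, their total expected contribution is at least $c\delta_L\bar{\mathbb E}\tau-C$.

The block containing $\nu$ contributes at least $-\log[Z^-/(1-L\epsilon)]$, where $Z^-$ is its likelihood ratio just before $\nu$. This logarithm is nonnegative. In the sum over $k\le T$ defining its $\bar{\mathbb P}$-mean, we may therefore complete the last block. Blocks are independent under $\mathbb Q$, and at most $T$ of them begin by time $T$. Thus
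$$\bar{\mathbb E}\log\frac{Z^-}{1-L\epsilon}\le\sum_{t<3L}\mathbb E_{\mathbb Q}\log\frac{Z(t)}{1-L\epsilon}\le3L\big(L^2\epsilon D_{KL}(f_j\|f_\star)+2L\epsilon\big)\le C.$$
The second inequality uses convexity of relative entropy.

Combining these bounds with Lemma 4 yields $(I-c\delta_L)\bar{\mathbb E}\tau\ge\log\gamma-C$. This proves (b).

**Proof of (c).** Set $\theta_1=i$, and regard time 1 as a switch. Call a later time *open* if the last switch was at least $L$ steps earlier. At each open time, switch between $i$ and $j$ with probability $p=e^{-h'}=1/(L\log L)$.

The $\mathbb Q$-expected number of switches up to $T$ is at most $1+p\mathbb E_{\mathbb Q}T$. Each accounts for at most $L$ times that are not open. Hence
$$\bar{\mathbb P}(\nu\text{ is not open})\le2L/\gamma+Lp=o(1).\tag{7}$$

Early alarms are controlled by the change-of-measure argument of [16]. By Lemma 1(ii), outside an event of probability $e^{-cn}$, we have $\Lambda_{\nu,\nu+t-1}\le\gamma^{1-\eta/2}$ for every $t\le m'$. Therefore
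$$\bar{\mathbb P}(\tau<m')\le e^{-cn}+\frac{\gamma^{1-\eta/2}}{\mathbb E_{\mathbb Q}T}\sum_k\mathbb Q(k\le T<k+m')\le e^{-cn}+2m'\gamma^{-\eta/2}.\tag{8}$$

Since $q_t$ is a mixture of $f_i$ and $f_j$, convexity gives $D_t:=D_{KL}(f_B\|q_t)\in[0,I]$. Optional stopping and (8) give
$$I\bar{\mathbb E}\tau-\bar{\mathbb E}\log\Lambda_{\nu,T}=\bar{\mathbb E}\sum_{t=\nu}^T(I-D_t)\ge Im'-\bar{\mathbb E}\log\Lambda_{\nu,\nu+m'-1}-o(1).\tag{9}$$

Condition on $\nu=k$ and $\mathcal F_{k-1}$. The conditional mean of $\log\Lambda_{k,k+m'-1}$ is the divergence from $f_B^{\otimes m'}$ to the $\mathbb Q$-predictive law of the next $m'$ observations. The past schedule $(\theta_u)_{u<k}$ has its $\mathbb Q$-posterior distribution. By convexity, the divergence is at most the posterior average of the divergences to the predictive laws given that past schedule.

Each of these divergences is at most $Im'$. Suppose in addition that $k$ is open and $\theta_{k-1}=i$. Then each $w\in\mathcal W^i_{m'}(L)\cap\{i,j\}^{m'}$ has conditional probability at least $p^{N_i(w)}e^{-2pm'}$. Keeping only the largest term of the mixture bounds the divergence by
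$$Im'-F_{ij}(m',L,h')+2pm'.$$
The case $\theta_{k-1}=j$ is symmetric. Substituting into (9), and using (7) and Lemma 4, proves (c). ∎

## Appendix C: Proof of Theorem 3

By (5), we can fix $C_0$ so that
$$\mathbb E_B\min\{e^{S^j_t},e^{x_j}\}\le\tfrac12\qquad(j\in\mathcal H,\ t\ge L).\tag{10}$$

Condition on the past at the start of a cycle, and number its observations from 1. Let $w_1,w_2,\dots$ be their true labels, and put $\tau=\inf\{t:G_t\ge b\}$.

List the finite maximal runs of a constant harmful label, omitting the run that contains time 1. Each listed run has length at least $L$. If the $k$th run is $(u,v]$ and has label $j$, put
$$V_k=\min\{e^{S^j_v-S^j_u},e^{x_j}\}.$$
Let $N(t)$ count the listed runs that end strictly before $t$. Also put
$$M_t=\prod_{u\le t,\ w_u\notin\mathcal H}\frac{f_{w_u}(X_u)}{f_\star(X_u)}.$$

Segment $\{1,\dots,t\}$ by the true runs. Relabel every nonharmful run as $\star$. Relabel an inner harmful run as $\star$ whenever that lowers the cost. This segmentation shows that
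$$G_t\le\ell(w_1,\dots,w_t)+\log M_t+\sum_{k\le N(t)}\log V_k.$$
Changing measure, we obtain
$$\mathbb P_w(\tau<\infty)=\mathbb E_B[e^{-\ell(w_1,\dots,w_\tau)};\tau<\infty]\le e^{-b}\,\mathbb E_B\Big[M_\tau\mathbf 1_{\tau<\infty}\sum_{N\ge0}V_1\cdots V_N\Big].$$
The sum stops at the number of listed runs if that number is finite.

Condition on all observations at times with harmful labels. The sum is then fixed. The process $M$ remains a nonnegative supermartingale, because $\mathbb E_B[f_j/f_\star]\le1$ for $j\notin\mathcal H$. So $M_\tau\mathbf 1_{\tau<\infty}$ has conditional mean at most one. The $V_k$ are independent, and (10) gives
$$\mathbb P_w(\tau<\infty)\le e^{-b}\sum_{N\ge0}2^{-N}=1/\gamma.$$

Each cycle therefore raises an alarm with conditional probability at most $1/\gamma$. Each also uses at least one sample. Hence $\mathbb P_\theta(T_{\mathtt D}>t)\ge(1-1/\gamma)^t$, which implies both assertions. ∎

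## Appendix D: Proof of Theorem 4

Charges are nonnegative, and the label word of a segmentation belongs to $\mathcal W_t(L)$. Lemma 1(i) therefore gives
$$\mathbb P_B(G_t\le y)\le Ce^{y/2}\rho^t.\tag{11}$$
In the harmless scenario $G_t=\Sigma_t^\star$, so this holds for every $L$. By (11), we can fix $z$ with $\mathbb P_B(G_t\le-z\text{ for some }t)\le1/2$. Also by (11), the expected time for $G$ to reach a level $y\ge0$ is at most $C(1+y)$.

**One cycle.** Consider either the cycle in progress at the change or a later cycle. Condition on the past, and number the subsequent observations from 1. They have law $\mathbb P_B$. We use the following notation.

- $\tilde G_t$ is the cycle's statistic after $t$ of these observations, so $\tilde G_0\in(-z,b)$.
- $G_{(t,t+u]}$ is the statistic computed afresh from $X_{t+1},\dots,X_{t+u}$, and $G_t=G_{(0,t]}$.
- $\tau$ is the remaining length of the cycle, and $\mathcal E$ is the event that it ends in an alarm.

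We have
$$G_{(t,t+u]}\le\tilde G_{t+u}-\tilde G_t\le\zeta_{t+1}+\dots+\zeta_{t+u}.\tag{12}$$
For the left inequality, cut an optimal segmentation at $t$, which can only remove charges. For the right inequality, prolong the last interval. In particular, $\mathbb E\tau<\infty$.

Once $\tilde G$ reaches $b-y$, the cycle ends no later than a fresh statistic reaches $y$. Hence
$$\sum_{t\ge0}\mathbb P(\tau>t,\ \tilde G_t\ge b-y)\le C(1+y).$$
An alarm at $\tau=t+u$ requires $\tau>t$ and $\tilde G_t\ge b-\sum_{k=1}^u\zeta_{t+k}$. Summing over $t$ and using independence, we find that every function $g\ge0$ satisfies
$$\mathbb E[g(X_{\tau-u+1},\dots,X_\tau);\mathcal E,\tau\ge u]\le C\,\mathbb E\Big[g(X_1,\dots,X_u)\Big(1+\sum_{k\le u}\zeta_k\Big)\Big].\tag{13}$$

Separating the first, last and inner intervals of an optimal segmentation gives
$$\Sigma_\tau^\star-G_\tau\le\sum_{j\in\mathcal H}\sum_{u\ge1}(S_u^j)^++\sum_{j\in\mathcal H}\sum_{u=1}^{\tau}(S^j_\tau-S^j_{\tau-u})^++\sum_{k=1}^{\tau}\phi_k,\tag{14}$$
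where
$$\phi_k=\sum_{j\in\mathcal H}\sum_{u\ge L}(S^j_{k-1+u}-S^j_{k-1}-x_j)^+.$$

The bound $\mathbb E[((S_u^j)^+)^2]\le Ce^{u\psi_j(s_j)}$ decays geometrically in $u$. So the first term on the right of (14) has bounded mean. By (13) and Cauchy–Schwarz, the second has bounded mean on $\mathcal E$. Finally, $\phi_k$ is independent of $\{\tau\ge k\}$ and has mean at most $C\delta_L$ by (5). The third term thus has mean at most $C\delta_L\mathbb E\tau$.

On $\mathcal E$, (12) gives $G_\tau\le b+z+\zeta_\tau$, and (13) gives $\mathbb E[\zeta_\tau;\mathcal E]\le C$. Therefore
$$\mathbb E[\Sigma^\star_\tau;\mathcal E]\le b\,\mathbb P(\mathcal E)+C\delta_L\mathbb E\tau+C.$$
Off $\mathcal E$, (12) gives $G_\tau\le0$. By (11) and Cauchy–Schwarz,
$$\mathbb E[\Sigma_\tau^\star;\mathcal E^c]\le\sum_t\mathbb E[|\Sigma_t^\star|;G_t\le0]\le C.$$
Wald's identity now yields
$$(I-C\delta_L)\mathbb E\tau\le b\,\mathbb P(\mathcal E)+C.\tag{15}$$

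**All cycles.** Each fresh cycle ends in an alarm with probability at least $1/2$. The expected number of cycles used after the change is at most three, and exactly one ends in an alarm. Summing (15) gives $(I-C\delta_L)\mathrm{WADD}(T_{\mathtt D})\le b+C$. Choose $L_0$ so that $C\delta_L\le I/2$, and the theorem follows. ∎

## Appendix E: Proof of Theorem 5

Fix $\theta\in\Theta_L$. Let $\chi_k$ be the least charge at which test $k$ admits the true word $w=(\theta_k,\dots,\theta_{k+m-1})$ in (3). This variable is $\mathcal F_{k-1}$-measurable and at most $\bar h$. Prefixes of $w$ are admitted at no greater charge.

The likelihood ratio of $f_B$ against the true labels is a mean-one $\mathbb P_\theta$-martingale. By Ville's inequality, test $k$ reaches $b$ with probability at most $e^{-b}\mathbb E_\theta e^{\chi_k}$.

If $L\le n^{4/5}$, then $\chi_k=0$. Otherwise there are two cases.

- If there is no switch in $[k-r,k-1]$, Chernoff's bound gives $\hat\theta_k=\theta_{k-1}$ except with probability $Ce^{-cr}$. When this equality holds, $w\in\mathcal W_m^{\hat\theta_k}(L-r)$.
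- If there is a switch in $[k-r,k-1]$, the next switch occurs no earlier than $k-r+L$. Then $w\in\mathcal W_m^i(L-r)$ for every $i$.

When $h>0$, we have $L-r\ge m$, so every word in $\mathcal W^i_m(L-r)$ has $N_i\le1$. Also, $Ce^{\bar h-cr}\le1$ for large $\gamma$. In all cases, therefore,
$$\mathbb E_\theta e^{\chi_k}\le2+e^h\mathbf 1\{\theta\text{ switches in }[k-r,k+m-1]\}.$$

Put $t=\lceil2\gamma\rceil$. If $h=0$, the sum of these bounds over $k\le t$ is at most $3t$. If $h>0$, it is at most
$$2t+\frac L{4n}(m+r)\Big(\frac{t+m}L+1\Big)\le3t$$
for large $\gamma$. Hence $\mathbb P_\theta(T_{\mathtt T}\le t)\le3te^{-b}\le1/2$, and $\mathbb E_\theta T_{\mathtt T}\ge\gamma$. ∎

## Appendix F: Proof of Theorem 6

Let $\tau^i=m\wedge\inf\{t:G_t^i\ge b\}$. By Lemma 1(ii), $\mathbb P_B(G_m^i<b)\le e^{-cn}$ for every $i$. Considering the tests started at $\nu,\nu+m,\nu+2m,\dots$ gives
$$\mathrm{WADD}(T_{\mathtt T})\le\max_i\mathbb E_B\tau^i+o(1).\tag{16}$$
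The remaining probabilities are under $\mathbb P_B$.

**Lemma 5.** *Let $i\in J$, and let $\Pi$ be a nonnegative submartingale with $\Pi_0=0$. Suppose $G=\Sigma^i-\Pi$ satisfies $G_t-G_{t-1}\le\zeta_t$. Then $\tau=m\wedge\inf\{t:G_t\ge b\}$ satisfies*
$$I\,\mathbb E\tau\le b+C+\mathbb E\Pi_m+(\log n)^2\min\{1,\mathbb E\Pi_m\}.$$

*Proof.* Wald's identity and optional stopping give
$$I\,\mathbb E\tau\le b+\mathbb E(G_\tau-b)^++\mathbb E\Pi_m.$$
On $\{\max_{t\le m}\Pi_t\le1\}$, we have $\Sigma^i_t<b+1$ for all $t<\tau$. There, $(G_\tau-b)^+$ is at most one plus the overshoot of $\Sigma^i$ over $b+1$. The mean of that overshoot is at most $\mathbb E[(\ell_1^i)^2]/I$ by Lorden's inequality [21].

The complementary event has probability at most $\min\{1,\mathbb E\Pi_m\}$ by Doob's inequality. On it, use $(G_\tau-b)^+\le\max_{t\le m}\zeta_t$. Since $\zeta_1$ has an exponential tail, $\mathbb E(\max_{t\le m}\zeta_t-\log^2n)^+\le C$. ∎

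**Proof of (a).** Put $\Pi_t=\Sigma_t^i-G_t^i$. The constant word $i$ shows that $\Pi_t\ge0$. Repeating the last letter of an optimal word does not alter its charge. This gives $G^i_t-G^i_{t-1}\le\zeta_t$. Since both labels lie in $J$, it also shows that $\Pi$ is a submartingale. By (16) and Lemma 5, it remains to bound $\mathbb E\Pi_m$. Let $j$ be the other label.

If $L\le n^{4/5}$, Lemma 3(i) gives $\mathbb E\Pi_m\sim F_{ij}(m,L,0)$. Otherwise,
$$\Pi_m\le\Pi^{ij}_m(L-r,h)+\max_{w\in\mathcal W_m(L)}(\Sigma_m^i-\ell(w)-\bar h)^+.$$
By (4), $|\mathcal W_m(L)|\le e^{Cn^{1/5}\log n}$. For small $\lambda>0$, the last term has mean at most
$$\lambda^{-1}|\mathcal W_m(L)|\,e^{Cm\lambda^2-\lambda\bar h}.$$
This tends to zero when $\lambda$ is a sufficiently small multiple of $n^{-1/3}$. Part (a) follows.

**Proof of (b).** For large $\gamma$, we have $L-r\ge m$ and $4\sqrt n\le h\le\bar h/2$. Every word in (3) has at most two runs, and those in the first minimum have $N_i\le1$.

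Let $\mathcal E$ be the event that, for every interval $V\subset[1,m]$, every $j\in J$ and every label $j'$,
$$\sum_{t\in V}(\ell_t^j-\ell_t^{j'})\le\begin{cases}\sqrt n,&j'\notin J,\\\bar h/2,&j'\in J.\end{cases}$$
The summands have negative mean in the first case and zero mean in the second. Chernoff's bound and a union bound give $\mathbb P(\mathcal E^c)\le e^{-cn^{1/3}}$.

*Case $i\in J$.* On $\mathcal E$, no word charged $\bar h$ improves on the constant word $i$. Neither does any word containing a letter outside $J$. Thus, on $\mathcal E$ and for all $t\le m$,
$$G^i_t=\Sigma_t^i-\Pi_t,\qquad\text{where }\Pi_t=\max_{j\in J\setminus\{i\}}\Pi_t^{ij}(L-r,h).$$
This process $\Pi$ satisfies the hypotheses of Lemma 5, as in part (a). Since $\beta>\sqrt{1+\eta}$ and $\sigma_{ij}\le\sigma$, Lemma 3(iii) shows that $\mathbb E\Pi_m$ decays as a power of $n$. Consequently,
$$\mathbb E\tau^i\le n+O(1)+m\mathbb P(\mathcal E^c)=n+O(1).$$

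*Case $i\notin J$.* Compare any word with a constant word in $J$, choosing one of its own letters if possible. On $\mathcal E$, a word charged $h$ gains at most $2\sqrt n$ in this comparison. A word charged $\bar h$ gains at most $\bar h/2$. Therefore
$$G_t^i\ge\min\Big\{\Sigma_t^i,\ \min_{j\in J}(\Sigma_t^j+h/2)\Big\}\qquad\text{on }\mathcal E.$$
Put $t_0=\lceil n-h/(4I)\rceil$. For $t_0\le t\le m$, each of the variables $\Sigma^i_t$ and $\Sigma^j_t+h/2$ has mean at least $b+c(h+t-t_0)$ and variance at most $Cn$. Summing Chebyshev's inequality over $t$ gives
$$\mathbb E\tau^i\le t_0+Cn/h+m\mathbb P(\mathcal E^c)\le n$$
for large $\gamma$, because $n/h=o(h)$. Together with (16), this proves (b). ∎

## Appendix G: Proof of Theorem 1

**Parts (a) and (b).** The bounds follow from Theorems 2–4. For each $j\in\mathcal H$, we have $n\delta_{j,L}\asymp1$ at
$$L=\frac1{a_j}\Big(\log n-\frac{\log\log n}{2(1-s_j)}\Big)+O(1).$$
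The ratio $\delta_{j,L+1}/\delta_{j,L}$ is bounded away from both zero and one. This gives the stated criterion for $L\ge L_0$. For $L<L_0$, the price diverges by monotonicity.

**Part (c).** By monotonicity in $L$, it suffices to treat $\log L\sim\beta\sigma\sqrt{n\log n}$ with fixed positive $\beta\ne1$.

If $\beta>1$, choose $\eta<\beta^2-1$ and apply Theorems 2(a), 5 and 6(b).

If $\beta<1$, choose $\eta<1-\beta^2$ and a pair in $J$ with $\sigma_{ij}=\sigma$. Theorem 2(c) and Lemma 3(iii) give
$$\Delta\ge n^{\frac12\left(1-\frac{\beta^2}{1-\eta}\right)+o(1)}\to\infty.$$

**Part (d).** Apply Theorems 2(c), 5 and 6(a) with fixed $\eta$.

In the second and third regimes, both $h$ and $h'$ are asymptotic to $\log L$. Parts (ii) and (iii) of Lemma 3 then give upper and lower bounds that match as $\eta\downarrow0$.

In the first regime, use
$$F_{ij}(m,L-r,h)\le F_{ij}(m,L-r,0),\qquad F_{ij}(m',L,h')\ge F_{ij}(m',L,0)-h'(n/L+1).$$
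By Lemma 3, $\sqrt L\,\Gamma(n/L)\asymp n/\sqrt L+\sqrt n$. The errors $h'(n/L+1)$, $n/L$ and $\log^2n$ are all of smaller order, and $L-r\sim L$.

Finally, $\Gamma$ is continuous and positive on $(0,\infty)$, proportional to $\sqrt u$ near zero, and asymptotically linear at infinity. Hence $\Gamma(vu)/\Gamma(u)\to1$ as $v\to1$, uniformly in $u>0$. Applying Lemma 3(i) and letting $\eta\downarrow0$ completes the proof. ∎
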